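# The Continuous LASSO Without the Logarithmic Loss: A Local Performance Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sharpest known error bounds for the Continuous LASSO (CLASS) take the regularization parameter large enough to suppress every noise peak. For a uniform linear array of $m$ sensors, they exceed the Cramér–Rao Bound (CRB) by a factor $\ln m$. We remove this factor. We show that the first order error expansion of CLASS survives when the parameter is a constant multiple of the pointwise noise level, where noise peaks produce false sources. The bounds hold at finite SNR and are uniform in the number of sensors, the number of sources and the dynamic range. Two sources more than one beamwidth apart are estimated within a constant factor of the CRB. With a fixed number of snapshots and any number of sources, CLASS attains the CRB itself, for all but a vanishing fraction of the sources, when the separation in beamwidths and the SNR grow, however slowly.**

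***Index Terms*—Atomic norm, Beurling LASSO, Cramér–Rao bound, DOA estimation, super-resolution.**

## I. Introduction

Least squares with a total variation penalty estimates Directions of Arrival (DOAs) without a grid. The method is known as CLASS [1], atomic norm denoising [2] and the Beurling LASSO [3]. It recovers separated sources exactly from noiseless data [4], [5], [6] and localizes them in noise [3], [7], [8], [9]. Under a non-degeneracy condition it returns the correct model order at small noise [10]. For two sources, one snapshot and large arrays, this condition holds above 1.132 beamwidths [11], where a beamwidth is $2\pi/m$ in electrical angle.

Panahi and Viberg [1] computed the high SNR error under such a condition; see also [13]. Their Mean Squared Error (MSE) is the CRB plus a term proportional to $\lambda^2$, where $\lambda$ is the regularization parameter. They argue, partly heuristically, that the correct model order requires $\lambda^2\approx\sigma^2m\ln m$. This costs a factor $\ln m$ against the CRB. The sharpest finite SNR bound known to us, due to Li and Tang [12], has the same factor. It concerns a tapered data fit, one snapshot and a separation of about five beamwidths, and it depends on the dynamic range.

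The conclusion of [1] suggests, without proof, that lowering $\lambda$ and discarding the false sources should restore Maximum Likelihood (ML) accuracy. We prove a statement of this kind.

### Framework

We study the untapered estimator of [1], with $\lambda^2/(\sigma^2m)$ allowed to be independent of $m$. For a fixed number of snapshots, the main result (Theorem 4) has three consequences.

a) Under a uniform version of the consistency condition of [1], the MSE formula of [1] holds at finite SNR. For boundedly many sources, a constant can replace $\ln m$ in it.

b) Without that condition, the MSE for two sources is $O(\mathrm{CRB})$ above one beamwidth, whereas [1] and [11] need about 1.13. For any number of sources about four beamwidths apart, the average absolute error is $O(\sqrt{\mathrm{CRB}})$.

c) As the separation and the SNR grow, MSE/CRB tends to one for all but a vanishing fraction of the sources. This is uniform in the numbers of sensors and sources and in the waveforms.

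An ML refit is another way to gain accuracy. Our results concern the output of the convex program itself.

### Methodology

*Localization:* The usual analysis tests the optimality condition with the difference of two dual polynomials, which gives a Bregman distance [14]. For small $\lambda$, this counts the false sources in the whole field of view. We multiply the test function by a window, as in Caccioppoli's inequality for elliptic equations. The product normally has too high a degree. For a Poisson window, the obstruction consists of just two vector coefficients, and we absorb it into the certificate.

*Performance Analysis:* The fluctuation of the obstruction is small by Gaussian concentration. Its mean is bounded by a covering argument and a comparison with CLASS applied to noise alone. The passage from Bregman distances to local moments follows [3], [7], [8], [9]. Parameters below the universal threshold are also known to improve bounds for the finite-dimensional LASSO [15].

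### Paper Constitution

Section II states the problem and Section III proves the local inequality. Section IV treats consistency and error, and Section V applies the results to separated sources. The longer proofs are in the appendices.

## II. Problem Statement

### A. DOA Estimation Problem

Let $a(\phi)=[1\ e^{\mathrm j\phi}\dots e^{\mathrm j(m-1)\phi}]^\top$. We observe $T$ snapshots of $n$ sources,
$$X=\sum_{i=1}^n a(\phi_i)S_i+N .$$
The waveforms $S_i\in\mathbb C^T$ are nonzero deterministic rows. The entries of $N$ are independent circular Gaussians of variance $\sigma^2$. CLASS minimizes
$$\tfrac12\Big\|X-\int a\,d\mu'\Big\|_F^2+\lambda\|\mu'\|_{TV}$$
over $\mathbb C^T$-valued measures $\mu'$. We fix any measurable choice of minimizer.

### B. Normalized Form

Put
$$t_i=\frac{m\phi_i}{2\pi},\qquad U_i=\frac{S_i}{|S_i|},\qquad \gamma_i=\frac{\sqrt m\,|S_i|}{\sigma},\qquad \tau=\frac{\lambda}{\sigma\sqrt m}.$$
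Thus $\gamma_i^2$ is the output SNR of source $i$, and positions are measured in beamwidths on $\mathbb T=\mathbb R/m\mathbb Z$. We write $|t-s|$ for the distance on $\mathbb T$ and $B(s,y)$ for the closed arc of radius $y$ about $s$.

Let $z(t)=e^{-2\pi\mathrm jt/m}$, and let $\mathcal P$ be the space of $\mathbb C^T$-valued polynomials in $z(t)$ of degree at most $m-1$. We use the real inner products $x\cdot x'=\mathrm{Re}(xx'^H)$ and $\langle f,g\rangle=\int_{\mathbb T}f\cdot g\,dt$. The map $F\mapsto m^{-1/2}a^H(2\pi t/m)F$ is an isometry from $\mathbb C^{m\times T}$ onto $\mathcal P$, and $\|f\|_\infty\le\|f\|$ on $\mathcal P$. Let $\xi$ be the image of $N/\sigma$.

Define $\Phi\mu'\in\mathcal P$ by $\langle\Phi\mu',f\rangle=\int f\cdot d\mu'$ for $f\in\mathcal P$. Let $\mu=\sum_i\gamma_iU_i\delta_{t_i}$, let $\hat\mu$ be the CLASS solution in these units, and put $\rho=|\hat\mu|$. The optimality conditions [1], [10] are
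$$\tau\eta=\xi-\Phi(\hat\mu-\mu),\qquad\|\eta\|_\infty\le1,\qquad d\hat\mu=\eta\,d\rho. \tag{1}$$
In particular $|\eta|=1$ on the support of $\rho$. The dual polynomial $\eta$ is the projection of $(\xi+\Phi\mu)/\tau$ onto $\{f\in\mathcal P:\|f\|_\infty\le1\}$, so it is $1/\tau$-Lipschitz in $\xi$.

### C. Regular Configurations and the Estimator

Put $\omega(t)=(1+|t|)^{-4}$, $\omega_i(t)=\omega(t-t_i)$ and $D(t)=\min(1,\min_i|t-t_i|^2)$.

**Definition 1.** Let $L\ge4$. The configuration $(t_i,U_i)$ is *$L$-regular* if the following hold.

- (R1) $|t_i-t_j|>2/L$ for $i\ne j$.
- (R2) There are scalar polynomials $\psi_{i,0},\psi_{i,1}$, containing only powers of $z$ between $m/L$ and $m-1-m/L$, such that $|\psi_{i,k}|\le L\omega_i$ and $\psi_{i,k}^{(l)}(t_j)=\delta_{ij}\delta_{kl}$ for $k,l\in\{0,1\}$.
- (R3) There is a *certificate* $q\in\mathcal P$ with $q(t_i)=U_i$, $|q|\le1-D/L$ and $\|q\|^2\le Ln$.

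Theorem 5 derives these conditions from separation. In Sections II–IV we assume them and fix $q$. Positive constants $c,C$ then depend only on $L$.

The arcs $I_i=B(t_i,1/L)$ are disjoint. Put $s_0=1/(8L)$. A *cell* is a possibly random set $J_i$ with $B(t_i,s_0)\subset J_i\subset I_i$. The estimate $\hat t_i$ is the center of mass of $\rho$ on $J_i$, or any point of $J_i$ if $\rho(J_i)=0$. Theorem 3 shows how to find cells from the data.

Let
$$W=\{f\in\mathcal P:\ f(t_i)=0,\ f'(t_i)\cdot U_i=0\text{ for all }i\}.$$
Its orthogonal complement $V$ is spanned by the derivatives of $\Phi\mu$ with respect to the waveforms and positions. Let $\Pi$ be the orthogonal projection onto $V$, and put
$$q_0=\Pi q,\qquad q_1=q-q_0,\qquad\kappa=\|q_1\|^2/n\le L.$$
Then $q_0$ is the least norm solution of $f(t_i)=U_i$, $f'(t_i)\cdot U_i=0$. The consistency condition of [1, Result 1] reads $\|q_0\|_\infty\le1$. When it holds with the margin in (R3), we may take $\kappa=0$.

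Finally, put
$$\ell_i=\Pi(U_i\psi_{i,1}),\qquad Z_i=\langle\xi,\ell_i\rangle,\qquad\beta_i=-\langle q_0,\ell_i\rangle .$$
The vector $\ell_i/\gamma_i\in V$ is dual to the coordinate $t_i$. Hence $Z_i/\gamma_i$ is the first order ML error. Its variance is the deterministic CRB [16],
$$\mathrm{CRB}_i=\|\ell_i\|^2/(2\gamma_i^2).$$
Since $\ell_i'(t_i)\cdot U_i=1$, we have $1/(2\pi)\le\|\ell_i\|\le C$. The high SNR expansion of [1] is $\gamma_i(\hat t_i-t_i)\approx Z_i+\tau\beta_i$. Our task is to bound
$$r_i=\gamma_i(\hat t_i-t_i)-Z_i-\tau\beta_i .$$

## III. Localized Continuous LASSO

A polynomial $f\in\mathcal P$ is reproduced by convolution with a fixed Schwartz function whose Fourier transform is one on $[-1,1]$. Therefore
$$|f^{(l)}(t)|\le C\int\omega(t-s)|f(s)|\,ds,\qquad0\le l\le3. \tag{2}$$
We also use $\omega*\omega\le C\omega$, $\sum_i\omega_i\le C$, and the elementary fact that
$$H\ge0\text{ and }|H''|\le C\text{ on }\mathbb T\quad\Longrightarrow\quad|H'|\le C\sqrt H. \tag{3}$$
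Define the real-linear interpolation operator
$$\mathcal Jf=\sum_i\big[f(t_i)\psi_{i,0}+(f'(t_i)\cdot U_i)U_i\psi_{i,1}\big].$$
For $f\in\mathcal P$ we have $f-\mathcal Jf\in W$ and $\|\mathcal Jf\|_\infty\le C\|f\|_\infty$.

### A. Window Construction

The *scales* are $y=m$ and the numbers $y=m2^{-k}\ge y_0$, $k\ge1$. The constant $y_0\ge1$ is fixed in Lemma 1. For a center $s$ and a scale $y\le m/2$, put $w=e^{-2\pi y/m}z(s)$ and
$$\chi(t)=\chi_{s,y}(t)=\frac{(1-|w|)^2}{|z(t)-w|^2}=\Big(1+\frac{\sin^2(\pi(t-s)/m)}{\sinh^2(\pi y/m)}\Big)^{-1}.$$
Put $\chi_{s,m}=1$ and $\|f\|_\chi^2=\int\chi|f|^2$. A window increases with $y$, is comparable to $(1+|t-s|/y)^{-2}$, and satisfies $|\chi'|\le\chi$. Since $\chi(t)\le C(1+|t-t'|)^2\chi(t')$,
$$\sum_i\chi(t_i)\omega_i\le C\chi,\qquad\int\chi\,\omega_i\le C\chi(t_i). \tag{4}$$

Let $\mathcal E=\{\alpha+\alpha'z^{m-1}:\alpha,\alpha'\in\mathbb C^T\}$. For $y\le m/2$, let $\mathcal Af=\mathcal A_{s,y}f$ be the unique element of $\mathcal E$ that agrees with $f$ at $z=w$ and $z=1/\bar w$. For $y=m$, put $\mathcal A=0$.

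**Lemma 1.** For a suitable $y_0=y_0(L)$, all scales $y\le m/2$ and all $f\in\mathcal P$:

(i) If $\mathcal Af=0$, then $\chi f\in\mathcal P$ and $\chi f\perp\mathcal E$.

(ii) $\|\mathcal Af\|_\infty^2\le C\|f\|_\chi^2/y$.

(iii) There is $h\in\mathcal E$ with $\|h\|_\infty\le2\|\mathcal Af\|_\infty$ and $\mathcal A(f-h+\mathcal Jh)=0$.

*Proof:* On the circle, $\chi=(1-|w|)^2z/((z-w)(1-\bar wz))$. If $f$ vanishes at both poles, then $\chi f$ contains only the powers $z,\dots,z^{m-2}$. This proves (i).

By (i), $\mathcal A$ is the orthogonal projection onto $\mathcal E$ for the norm $\|\cdot\|_\chi$. Poisson's formula gives $\int\chi z^{m-1}=w^{m-1}\int\chi$, and $|w|^{m-1}\le e^{-\pi}$. Hence $\|\alpha+\alpha'z^{m-1}\|_\chi^2\ge cy(|\alpha|^2+|\alpha'|^2)$, and (ii) follows.

Let $h\in\mathcal E$ and write $\mathcal A\mathcal Jh=\alpha+\alpha'z^{m-1}$. Apply the maximum principle to $\mathcal Jh$ and to its reversed polynomial. By the restriction on powers in (R2), both $|\alpha+\alpha'w^{m-1}|$ and $|\alpha\bar w^{m-1}+\alpha'|$ are at most $Ce^{-2\pi y/L}\|h\|_\infty$. For large $y_0$, the map $\mathcal A\mathcal J$ therefore has norm at most $1/2$ on $(\mathcal E,\|\cdot\|_\infty)$. Solving $h-\mathcal A\mathcal Jh=\mathcal Af$ proves (iii). ∎

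### B. Preliminary Observations

The results of this subsection hold for every $\tau>0$ and every realization of the noise. First,
$$g\in W,\ \|g\|_\infty\le c\quad\Longrightarrow\quad|q+g|\le1-D/(4L). \tag{5}$$
Indeed, $|q+g|^2-|q|^2$ has a double zero at each $t_i$, so by (2) it is at most $C\|g\|_\infty D$.

Define
$$G=\xi-\Pi\xi,\qquad v=\Pi\xi-\tau q_0\in V,\qquad p=q+G/\tau,$$
$$d\nu=\Big(D+\sum_i1_{I_i}|\eta-U_i|^2\Big)d\rho .$$
The measure $\nu$ records estimated mass that has the wrong position or waveform.

**Theorem 1. Local error inequality.** There is $b_0=b_0(L)>0$ with the following property. If a window satisfies $\|\mathcal A(\eta-q)\|_\infty\le b_0$, then
$$\int\chi\,d\nu\le C\int\chi\,(\tau+|\xi|). \tag{6}$$
Suppose also that $g\in W$ and $\|g\|_\infty\le b_0$, and put $b=\|\mathcal A(\eta-q-g)\|_\infty$. Then there is $f\in W$ with $\|f\|_\infty\le Cb$ and
$$\frac1\tau\int\chi\,d\nu+\|\eta-p-f\|_\chi^2\le C\Big[\|q_1\|_\chi^2+\Big\|\frac G\tau-g\Big\|_\chi^2+\sum_i\chi(t_i)\Big(b^2+\frac{\int\omega_i|v|^2}{\tau\gamma_{\min}}\Big)\Big]. \tag{7}$$

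*Proof:* Apply Lemma 1(iii) to $\eta-q-g$ to obtain $h$. If $y=m$, take $h=0$. Put
$$f=h-\mathcal Jh,\qquad\tilde q=q+g+f,\qquad e=\eta-\tilde q.$$
Lemma 1(ii) gives $b\le Cb_0$. For small $b_0$, (5) then yields $|\tilde q|\le1-D/(4L)$. By Lemma 1(i), $\chi e\in\mathcal P$ and $\langle h,\chi e\rangle=0$.

Test (1) with $\chi e$. Writing $d_i=1-\eta(t_i)\cdot U_i\ge0$, we get
$$\int\chi(1-\tilde q\cdot\eta)\,d\rho+\sum_i\gamma_i\chi(t_i)d_i+\tau\|e\|_\chi^2=\langle\xi-\tau\tilde q,\chi e\rangle. \tag{8}$$
On the support of $\rho$,
$$2(1-\tilde q\cdot\eta)=1-|\tilde q|^2+|\tilde q-\eta|^2.$$
Also $|\tilde q-U_i|^2\le CD$ on $I_i$. The first term of (8) is therefore at least $c\int\chi\,d\nu$. Since $|e|\le2$, the choice $g=0$ proves (6).

For (7), write
$$\xi-\tau\tilde q=v-\tau h+\tau(G/\tau-g-q_1+\mathcal Jh).$$
The term $h$ contributes nothing to (8). The last term contributes at most
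$$\tfrac\tau2\|e\|_\chi^2+\tfrac\tau2\|G/\tau-g-q_1+\mathcal Jh\|_\chi^2,$$
and $\|\mathcal Jh\|_\chi^2\le Cb^2\sum_i\chi(t_i)$ by (4).

It remains to treat $v$. We have $|e(t_i)|^2\le2d_i$. Applying (3) to $1-\eta\cdot U_i$ gives $|e'(t_i)\cdot U_i|\le C\sqrt{d_i}$. Since $v\perp W$,
$$|\langle v,\chi e\rangle|=|\langle v,\mathcal J(\chi e)\rangle|\le C\sum_i\chi(t_i)\sqrt{d_i}\int\omega_i|v|\le\sum_i\chi(t_i)\Big(\gamma_id_i+\frac C{\gamma_i}\int\omega_i|v|^2\Big).$$
Substitute these bounds into (8) and use $\eta-p-f=e+g-G/\tau$. ∎

Next we reduce the position error to the local quantities
$$\nu_i=\int\omega_i\,d\nu,\quad\zeta_i^2=\int\omega_i|\eta-p|^2,\quad\kappa_i=\int\omega_i|q_1|^2,\quad R_i=\tau+\int\omega_i|\xi|.$$
Put $\mu_{i,k}=\int_{I_i}(t-t_i)^k\,d(\hat\mu-\mu)$ for $k=0,1$.

**Lemma 2.** For any cells,
$$|\mu_{i,0}|+|\mu_{i,1}|+|\rho(J_i)-\gamma_i|+\gamma_i|\hat t_i-t_i|\le C(R_i+\nu_i), \tag{9}$$
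$$|r_i|\le C\big(\nu_i+\tau\zeta_i+\tau\sqrt{\kappa_i}+R_i^2/\gamma_i\big). \tag{10}$$

*Proof:* By (R2), (2) and Taylor's formula, $|\psi_{i,k}-(t-t_i)^k1_{I_i}|\le C\omega_iD$. Testing (1) with $x\psi_{i,k}$, for a unit vector $x$, gives
$$|x\cdot\mu_{i,k}-\langle\xi-\tau\eta,x\psi_{i,k}\rangle|\le C\nu_i .$$
The inner product is at most $CR_i$ in modulus, which bounds $\mu_{i,k}$.

We have $\rho(I_i\setminus J_i)\le C\nu_i$, and $1-U_i\cdot\eta=|\eta-U_i|^2/2$ on the support of $\rho$. Hence $\rho(J_i)-\gamma_i=U_i\cdot\mu_{i,0}+O(\nu_i)$ and
$$\rho(J_i)(\hat t_i-t_i)=\langle\xi-\tau\eta,U_i\psi_{i,1}\rangle+O(\nu_i). \tag{11}$$
Together with $|\hat t_i-t_i|\le1$, this proves (9).

By (9), replacing $\rho(J_i)$ by $\gamma_i$ in (11) costs at most
$$C\min\{R_i+\nu_i,\ (R_i+\nu_i)^2/\gamma_i\}\le C(\nu_i+R_i^2/\gamma_i).$$
Finally, $\xi-\tau\eta=v-\tau q_1-\tau(\eta-p)$ and $\langle v,U_i\psi_{i,1}\rangle=Z_i+\tau\beta_i$. This gives (10). ∎

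## IV. Performance Analysis

Let $C_0=C_0(L)$ be sufficiently large. Throughout this section we assume
$$0<\varepsilon\le1/C_0,\qquad\tau^2\ge C_0\big(T+\ln(1/\varepsilon)\big),\qquad\gamma_{\min}\ge\tau/\varepsilon. \tag{12}$$
Neither $m$ nor $n$ appears in (12).

### A. General Properties of the Dual Solution

We use two standard Gaussian facts [17]. A real $K$-Lipschitz function of $\xi$ has variance at most $K^2/2$. It exceeds its mean by $x$ with probability at most $e^{-x^2/K^2}$. Note also that $|\xi(t)|$, $|\Pi\xi(t)|$ and $|G(t)|$ have $k$th moments at most $C_kT^{k/2}$.

**Lemma 3.** There is a random $g\in W$ with $\|g\|_\infty\le b_0$ and $\mathbb E|G(t)/\tau-g(t)|^2\le C\varepsilon^2$ for every $t$.

*Proof:* See Appendix A. ∎

Put $\bar u=\mathbb E\eta-q=\mathbb E(\eta-p)$. Call $(s,y)$ *quiet* if $\|\mathcal A_{s,y'}\bar u\|_\infty\le b_0/2$ at every scale $y'\ge y$. This is a deterministic property.

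**Lemma 4.** Every window satisfies $\mathbb E\|\mathcal A(\eta-p-\bar u)\|_\infty^2\le C/y$. If $(s,y)$ is quiet, then
$$\Pr\big(\|\mathcal A(\eta-q)\|_\infty>b_0\big)\le Ce^{-cy},\qquad\mathbb E\Big(\int\chi\,d\nu\Big)^4\le C(\tau y)^4. \tag{13}$$

*Proof:* By Lemma 1(ii), the maps $\xi\mapsto\mathcal A\eta$ and $\xi\mapsto\mathcal AG/\tau$ are $C/(\tau\sqrt y)$-Lipschitz. Summing the variances of their $4T$ real coefficients gives the first claim. It also shows that $\|\mathcal A(\eta-\mathbb E\eta)\|_\infty$ has mean at most $C/\sqrt y$. The Gaussian tail bound gives the probability in (13).

Let $Y$ be the first scale $y'\ge y$ with $\|\mathcal A_{s,y'}(\eta-q)\|_\infty\le b_0$. It exists because $\mathcal A_{s,m}=0$. For $y'>y$, the event $Y=y'$ implies failure at $y'/2$, so its probability is at most $Ce^{-cy'}$. Now use $\chi_{s,y}\le\chi_{s,Y}$, (6) and the Cauchy–Schwarz inequality. The fourth moment is at most
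$$C(\tau y)^4+C\sum_{y'>y}e^{-cy'/2}(\tau y')^4\le C(\tau y)^4 .\qquad∎$$

### B. Behavior Below the Universal Threshold

The next theorem bounds the total disturbance near the sources by a multiple of $n$, however large $m$ is.

**Theorem 2.** Under (12),
$$\sum_i\mathbb E\big(\nu_i/\tau+\zeta_i^2\big)\le C(\varepsilon+\kappa)n. \tag{14}$$
There is a deterministic set $\mathcal N$ of at most $C(\varepsilon+\kappa)n$ indices such that $\mathbb E\nu_i^4\le C\tau^4$ for $i\notin\mathcal N$. For every $i$, $\mathbb E\nu_i^4\le C(n\tau)^4$.

*Proof:* See Appendix B. ∎

### C. Consistency Analysis

The total number of atoms need not be correct under (12), but consistency holds locally.

**Theorem 3. Local consistency.**

(i) The expected number of sources $i$ for which $\hat\mu$ restricted to $I_i$ is not a single atom is at most $C(\varepsilon+\kappa)n$.

(ii) Let $\rho'$ be the variation measure of CLASS at a second parameter $\tau'$, where
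$$C\sqrt{T+\ln m}\le\tau'\le\gamma_{\min}/(Cn).$$
Choose $n$ points successively, each maximizing $\rho'(B(s,s_0))$ among the points $s$ at distance at least $5s_0$ from those already chosen. With probability at least $1-e^{-c\tau'^2}$, the arcs $B(s,4s_0)$ about these points are cells, one for each source.

*Proof:* (i) By (R3) and (2), there is a constant $s_1\le1/L$ such that $(|q|^2)''\le-1/L$ on $B(t_i,s_1)$. On the rest of $I_i$, $|q|\le1-s_1^2/L$. Suppose that $\int\omega_i|\eta-q|$ is below a small constant $c_1$. By (2), $|\eta|^2$ is then strictly concave on $B(t_i,s_1)$ and less than one on the rest of $I_i$. So $\rho$ charges at most one point of $I_i$.

We have $\int\omega_i|\eta-q|\le C\zeta_i+\int\omega_i|G|/\tau$. By Markov's inequality and Gaussian concentration, this exceeds $c_1$ with probability at most $C\mathbb E\zeta_i^2+\varepsilon$. By (9),
$$\Pr(\rho(J_i)=0)\le C\varepsilon(1+\mathbb E\nu_i/\tau).$$
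Sum over $i$ and use (14).

(ii) On a unit arc, the suprema of $|\xi|$ and $|G|$ are 1-Lipschitz in $\xi$, and by (2) their means are at most $C\sqrt T$. A union bound gives $\|\xi\|_\infty,\|G\|_\infty\le b_0\tau'$ with the stated probability.

On this event, apply (7) at $\tau'$ with $\chi=1$ and $g=G/\tau'$. The corresponding measure $\nu$ has total mass at most $Cn\tau'$. By (9), each $B(t_i,s_0)$ has $\rho'$-mass above $\gamma_{\min}/2$, while the complement of their union has mass below $\gamma_{\min}/2$.

By induction, every source not yet found remains a candidate, and each chosen point lies within $2s_0$ of a new source. The arc of radius $4s_0$ about it is a cell. ∎

Using these cells adds at most $m^2e^{-c\tau'^2}$ to the MSE. For bounded $n$, $T$ and dynamic range, one can take $\tau'$ proportional to $\gamma_{\min}$. The added term is then negligible against the CRB once $\gamma_{\min}^2\ge C\ln m$.

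### D. Estimation Error

**Theorem 4. Main result.** Let the configuration be $L$-regular and assume (12). For all $m,n,T$ and any cells,
$$\frac1n\sum_{i=1}^n\mathbb E|r_i|\le C\tau(\varepsilon+\kappa)^{1/2},\qquad\frac1n\sum_{i\notin\mathcal N}\mathbb Er_i^2\le C\tau^2(\varepsilon+\kappa)^{2/3}, \tag{15}$$
where $\mathcal N$ is deterministic and $|\mathcal N|\le C(\varepsilon+\kappa)n$. Moreover,
$$\frac1n\sum_{i=1}^n\frac{\mathbb E|\hat t_i-t_i|}{\sqrt{\mathrm{CRB}_i}}\le C\tau,\qquad\max_i\frac{\mathbb E(\hat t_i-t_i)^2}{\mathrm{CRB}_i}\le Cn^2\tau^2. \tag{16}$$

*Proof:* Put $x_i=\mathbb E(\nu_i/\tau+\zeta_i^2)+\kappa_i+\varepsilon$. By (14), $\sum_ix_i\le C(\varepsilon+\kappa)n$. We have $\mathbb ER_i^4\le C\tau^4$, and Hölder's inequality gives $\mathbb E\nu_i^2\le(\mathbb E\nu_i)^{2/3}(\mathbb E\nu_i^4)^{1/3}$. Thus (10) and Theorem 2 yield
$$\mathbb E|r_i|\le C\tau(x_i^{1/2}+x_i)\ \text{ for all }i,\qquad\mathbb Er_i^2\le C\tau^2(x_i^{2/3}+x_i)\ \text{ for }i\notin\mathcal N. \tag{17}$$
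Jensen's inequality and $\varepsilon+\kappa\le C$ give (15). The bounds (16) follow from (9), Theorem 2 and $\mathrm{CRB}_i\ge c/\gamma_i^2$. ∎

## V. Results for Separated Sources

Let $\Delta\le m$ be a lower bound on the distances $|t_i-t_j|$, $i\neq j$.

**Theorem 5.** For any $T$ and any waveforms, the configuration is $L$-regular in each of the following cases.

(a) $n=2$, $\Delta\ge\Delta_0>1$ and $m\ge m_0(\Delta_0)$. Here $L$ depends only on $\Delta_0$.

(b) $m\ge257$ and $\Delta\ge m/\lfloor(m-1)/4\rfloor$. Here $L$ is absolute.

(c) $\Delta$ exceeds an absolute constant. Here $L$ is absolute, and $q$ can be chosen so that $\kappa\le C/\Delta$. Moreover, $\sum_i\beta_i^2\le Cn/\Delta$.

*Proof:* See Appendix C. ∎

We begin with the setting of [1], where $\kappa=0$. It includes all configurations with $\Delta\ge Cn$, by Theorem 5(c), (5) and $\|q_1\|_\infty\le\|q_1\|$. If $n\varepsilon$ is small, then $\mathcal N$ is empty, $x_i\le Cn\varepsilon$ and $|\beta_i|\le C$. Expanding the square and using (17) gives the following.

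**Result 1.** Assume $\kappa=0$, (12) and $n\varepsilon\le c$. Then every source satisfies
$$\Big|\mathbb E(\hat t_i-t_i)^2-\mathrm{CRB}_i-\frac{\tau^2\beta_i^2}{\gamma_i^2}\Big|\le C\tau^2(n\varepsilon)^{1/3}\,\mathrm{CRB}_i .$$

When $\tau^2\ge C(T+\ln n)$ and $\gamma_{\min}\ge Cn\tau$, one may take $\varepsilon=\max(e^{-c\tau^2},\tau/\gamma_{\min})$. The formula of [1], derived there for $\tau^2\approx\ln m$, therefore holds down to constant $\tau$ for bounded $n$ and $T$. At high SNR, the remainder is exponentially small in $\tau^2$, uniformly in $m$.

Next take $\varepsilon=1/C_0$ in (16).

**Result 2.** Let $\tau^2=C_1T$ and $\gamma_{\min}\ge C_0\tau$, for a suitable constant $C_1$. In case (a) of Theorem 5, both sources satisfy
$$\mathbb E(\hat t_i-t_i)^2\le CT\,\mathrm{CRB}_i .$$
In case (b), for any $n$,
$$\frac1n\sum_i\frac{\mathbb E|\hat t_i-t_i|}{\sqrt{\mathrm{CRB}_i}}\le C\sqrt T .$$

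Below one beamwidth, two sources can fail to be recovered even without noise [10].

Finally, take $\varepsilon=1/\Delta$ in (15) and use Theorem 5(c).

**Result 3.** Let $\Delta$ exceed an absolute constant, $\tau^2=C_0(T+\ln\Delta)$ and $\gamma_{\min}\ge\tau\Delta$. Then $|\mathcal N|\le Cn/\Delta$ and
$$\frac1n\sum_{i\notin\mathcal N}\frac{\mathbb E(\hat t_i-t_i-Z_i/\gamma_i)^2}{\mathrm{CRB}_i}\le C\,\frac{T+\ln\Delta}{\Delta^{2/3}},$$
with absolute constants.

Recall that $Z_i/\gamma_i$ is a centered Gaussian of variance $\mathrm{CRB}_i$. Fix $T$ and let $\Delta\to\infty$, arbitrarily slowly relative to $m$ and $n$. Then MSE/CRB tends to one for all but a vanishing fraction of the sources, and for every source if $n$ is bounded. The sources may be fully coherent.

## VI. Conclusion

The factor $\ln m$ in earlier bounds comes from requiring that no false source appear anywhere. Once false sources are allowed, CLASS reaches the order of the CRB at constant separation, and reaches the CRB itself as the separation grows.

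The analysis has three limits. The constants are not optimized. For unboundedly many sources, the second moment bound in (15) omits the set $\mathcal N$, although the first moment bounds cover all sources. The case $\lambda=0$, which is the choice actually suggested in [1], is not covered.

## Appendix A: Clipping the Noise

We prove Lemma 3. Let $k_0=\lfloor\varepsilon^2m\rfloor$, and obtain $G_1$ by deleting the first and last $k_0$ coefficients of $G$. Each real coordinate of $(G-G_1)(t)$ is a linear functional of $\xi$ of squared norm at most $2k_0/m$. Hence $\mathbb E|(G-G_1)(t)|^2\le2\varepsilon^2T$.

Let $F\ge0$ be a Jackson kernel of degree at most $k_0$, so that
$$\int F=1,\qquad\int|t|F(t)\,dt\le Cm/(k_0+1)\le C\varepsilon^{-2}.$$
For a small constant $c_2$, put
$$\Omega=\{s:\ |G_1(t)|\le c_2\tau(1+\varepsilon^2|t-s|)\text{ for all }t\},\qquad G_2=(F*1_\Omega)\,G_1.$$
Then $G_2\in\mathcal P$ and $\|G_2\|_\infty\le Cc_2\tau$.

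On a unit arc, the supremum of $|G_1|$ is 1-Lipschitz in $\xi$, and by (2) its mean is at most $C\sqrt T$. A union bound and (12) give
$$\Pr(s\notin\Omega)\le C\sum_{l\ge0}e^{-c\tau^2(1+\varepsilon^2l)^2}\le C\varepsilon^{-2}e^{-c\tau^2}\le\varepsilon^4 .$$
Since $|G_1-G_2|^2\le(F*1_{\Omega^c})|G_1|^2$, the Cauchy–Schwarz inequality gives $\mathbb E|(G_1-G_2)(t)|^2\le C\varepsilon^2T$.

Put $g=(G_2-\mathcal JG_2)/\tau\in W$. For small $c_2$, $\|g\|_\infty\le b_0$. Because $\mathcal JG=0$, we have $G/\tau-g=(I-\mathcal J)(G-G_2)/\tau$. The claim follows from (2), $\sum_i\omega_i\le C$ and $T\le\tau^2$. ∎

## Appendix B: The Covering Argument

We prove Theorem 2. Consider the deterministic measure
$$\mathfrak m=\sum_i\delta_{t_i}+\big(|\bar u|^2+\varepsilon^{-1}|q_1|^2\big)dt,$$
of total mass $M=n+\|\bar u\|^2+\kappa n/\varepsilon$. We first bound the errors in terms of $M$, and then bound $M$ in terms of the errors.

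### A. Choosing the windows

We construct a deterministic family of windows $\chi_k=\chi_{t_k,y_k}$ such that the arcs $B(t_k,3y_k)$ cover the sources. We also construct random decompositions $\eta-p=e_k+f_k$ with
$$\mathbb E\|f_k\|_\infty^2\le C\varepsilon,\qquad\sum_k\mathbb E\Big(\frac1\tau\int\chi_k\,d\nu+\|e_k\|_{\chi_k}^2\Big)\le C\varepsilon M. \tag{18}$$
Take $g$ from Lemma 3. Since $|q_0|\le1+|q_1|$, (12) gives
$$\mathbb E|v(t)|^2/(\tau\gamma_{\min})\le C\varepsilon(1+|q_1(t)|^2). \tag{19}$$

*Case 1: $M>\varepsilon m$.* Use one window of scale $m$, so that $b=0$ and $f=0$. The right side of (7) has expectation at most $C(\kappa n+\varepsilon^2m+\varepsilon n)\le C\varepsilon M$. This proves (18).

*Case 2: $M\le\varepsilon m$.* Let $y_i$ be the largest scale $y$ with $\mathfrak m(B(t_i,y))>\varepsilon y$. It exists because the smallest scale is at most $2y_0<1/\varepsilon$, and it is at most $m/2$. Maximality gives $1\le\mathfrak m(B(t_i,2y_i))\le2\varepsilon y_i$. Summing over dyadic arcs also gives
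$$\int\chi_{t_i,y}\,d\mathfrak m\le C\varepsilon y\qquad\text{at every scale }y\ge y_i. \tag{20}$$
By Lemma 1(ii), $\|\mathcal A_{t_i,y}\bar u\|_\infty^2\le C\varepsilon$ at these scales. Thus $(t_i,y_i)$ is quiet.

Vitali's covering lemma [18] selects disjoint arcs $B(t_k,y_k)$ whose triples cover all the sources. Disjointness gives $\sum_ky_k\le M/\varepsilon$.

Fix $k$. By Lemmas 1(ii), 3 and 4, the quantity $b$ of Theorem 1 satisfies
$$\mathbb Eb^2\le C(\varepsilon+1/y_k+\varepsilon^2)\le C\varepsilon.$$
By (20), $\sum_i\chi_k(t_i)\le C\varepsilon y_k$ and $\|q_1\|_{\chi_k}^2\le C\varepsilon^2y_k$. With Lemma 3, (4) and (19), the right side of (7) therefore has expectation at most $C\varepsilon^2y_k$.

On the event $\|\mathcal A(\eta-q)\|_\infty\le b_0$, take $f_k$ from Theorem 1. Off this event, put $f_k=0$. By (13), the bound $|\eta-p|\le2+|G|/\tau$ and the Cauchy–Schwarz inequality, the complementary event contributes at most $Cy_ke^{-cy_k}\le C\varepsilon^2y_k$. Hence
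$$\mathbb E\Big(\frac1\tau\int\chi_k\,d\nu+\|e_k\|_{\chi_k}^2\Big)\le C\varepsilon^2y_k. \tag{21}$$
Summing over $k$ proves (18).

In both cases, (4) shows that the sum of $\omega_i$ over the sources in $B(t_k,3y_k)$ is at most $C\chi_k$. So (18) gives
$$\sum_i\mathbb E(\nu_i/\tau+\zeta_i^2)\le C\varepsilon M. \tag{22}$$

### B. Comparison with pure noise

Let $\tilde\mu,\tilde\eta$ solve (1) with the same $\xi$ and with $\mu=0$. The polynomial $\tilde\eta$ is an odd function of $\xi$, so $\mathbb E\tilde\eta=0$. For $u=\eta-\tilde\eta$, (1) gives
$$\tau\|u\|^2=\int u\cdot d\tilde\mu-\int u\cdot d(\hat\mu-\mu).$$
We have $u\cdot\tilde\eta\le0$ on the support of $\tilde\mu$, and $u\cdot\eta\ge0$ on the support of $\hat\mu$. For an upper bound we may thus drop the first integral and restrict the second to $\bigcup_iI_i$.

On $I_i$, expand $u$ to first order at $t_i$. Since $\|u\|_\infty\le2$, (2) and (9) give
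$$\tau\|u\|^2\le C\sum_i(|\mu_{i,0}|+|\mu_{i,1}|+\nu_i)\le C\sum_i(R_i+\nu_i).$$
By (22), $\|\mathbb E\eta\|^2\le\mathbb E\|u\|^2\le Cn+C\varepsilon M$. As $\|q\|^2\le Ln$, the same bound holds for $\|\bar u\|^2$. Consequently
$$M\le Cn+\kappa n/\varepsilon+C\varepsilon M.$$
The constant $C$ does not grow when $C_0$ is increased, so we may assume $C\varepsilon\le1/2$. We obtain
$$\varepsilon M\le C(\varepsilon+\kappa)n,\qquad\|\bar u\|^2\le Cn. \tag{23}$$
With (22), this proves (14).

By (23) and Lemma 1(ii), every center is quiet at some scale $y\le Cn$. Since $\omega_i\le C\chi_{t_i,y}$, Lemma 4 gives $\mathbb E\nu_i^4\le C(n\tau)^4$.

### C. Counting the exceptional sources

Let $\mathcal N$ consist of the $i$ for which $t_i$ is not quiet at the smallest scale. For $i\notin\mathcal N$, Lemma 4 gives $\mathbb E\nu_i^4\le C\tau^4$.

Let $i\in\mathcal N$ and $t_i\in B(t_k,3y_k)$. By Lemma 1(ii), some scale $y\le m/2$ has
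$$\int\chi_{t_i,y}|\bar u|^2\ge cy.$$
Then $y<y_k$. This is automatic in Case 1. In Case 2, $y\ge y_k$ would give $\chi_{t_i,y}\le C\chi_{t_k,y}$, contradicting (20) for small $\varepsilon$.

Write $\bar u=\mathbb Ee_k+\mathbb Ef_k$. The second term contributes at most $C\varepsilon y$ to the integral. The complement of $B(t_k,6y_k)$ is empty in Case 1. In Case 2 we have $\chi_{t_i,y}\le C(y/y_k)^2\chi_k$ on that complement, so by (21) the first term contributes at most $C\varepsilon^2y$ there. Hence, for small $\varepsilon$,
$$\int\chi_{t_i,y}H\ge cy,\qquad\text{where }H=\sum_k|\mathbb Ee_k|^21_{B(t_k,6y_k)}.$$
The Hardy–Littlewood maximal function of $H$ is therefore at least $c$ throughout $I_i$. By the weak type inequality [18], the set where this happens has length at most $C\int H$, which is at most $C\varepsilon M$ by (18). The $I_i$ are disjoint, so (23) gives $|\mathcal N|\le C(\varepsilon+\kappa)n$. ∎

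## Appendix C: Regularity of Separated Sources

We prove Theorem 5. Put $K_a=a^{-1}\sum_{k=0}^{a-1}z^k$. Then $|K_a(t)|\le\min(1,m/(2a|t|))$. If $2\le a\le m$ and $a/m$ is bounded below, then also $|K_a(t)|\le1-c\min(1,|t|^2)$.

We use the large sieve inequality [19]. For any $l$ consecutive integers $k$ and any coefficients $c_i$,
$$\Big|\sum_k\Big|\sum_ic_iz(t_i)^k\Big|^2-l\sum_i|c_i|^2\Big|\le\frac m\Delta\sum_i|c_i|^2. \tag{24}$$

### A. Interpolation

For (R2) with $m\ge24$, it suffices to find uniformly bounded polynomials $P_i$ of degree at most $m/3$ with $P_i(t_j)=\delta_{ij}$. Indeed, put $a=\lfloor m/24\rfloor$ and $h_i(t)=P_i(t)^2\,(z^aK_a^4)(t-t_i)$, and take
$$\psi_{i,1}=h_i\,\frac{z(t-t_i)^a-1}{-2\pi\mathrm ja/m},\qquad\psi_{i,0}=h_i-h_i'(t_i)\psi_{i,1}.$$
These have the required values and derivatives and are $O(\omega_i)$. Their powers lie between $a$ and $11m/12-4$.

If $\Delta\ge4$, then (24) with $l=\lceil m/3\rceil$ bounds the Gram matrix of the interpolation problem below by $m/12$. The least norm interpolants satisfy $|P_i|^2\le12l/m$.

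If $n=2$ and $1\le|t_1-t_2|\le5$, put $l=\lfloor m/12\rfloor$. For large $m$, take $P_1=(z^l-z(t_2)^l)/(z(t_1)^l-z(t_2)^l)$ and $P_2=1-P_1$.

### B. Correcting an approximate certificate

**Lemma 5.** Assume (R1) and (R2), and let $0<c_3\le1$. Suppose that $f\in\mathcal P$ satisfies $|f|\le1-c_3D+\theta$ and $|f(t_i)-U_i|\le\theta$. If $\theta$ is small in terms of $L$ and $c_3$, there is $q\in\mathcal P$ with
$$q(t_i)=U_i,\qquad|q|\le1-c_3D/8,\qquad\|q-f\|^2\le C\theta n.$$

*Proof:* Applying (3) to $1+\theta-f\cdot U_i$ gives $|f'(t_i)\cdot U_i|\le C\sqrt\theta$. Put $q=f-\mathcal Jf+\sum_iU_i\psi_{i,0}$. Then $|q-f|\le C\sqrt\theta\sum_i\omega_i$.

The function $H=1-|q|^2$ has a double zero at each $t_i$. It satisfies $H\ge c_3D-C\sqrt\theta$ and $|H'''|\le C$. Choose $s_2\le1/L$ so that the second order Taylor remainder on $B(t_i,s_2)$ is at most $c_3D/4$. Then require $C\sqrt\theta\le c_3s_2^2/4$.

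Evaluation at $t_i+s_2$ gives $H''(t_i)\ge c_3$, so $H\ge c_3D/4$ on $B(t_i,s_2)$. Outside these arcs $D\ge s_2^2$, and the same bound is immediate. ∎

### C. The three certificates

*Case (b).* Put $f_c=2\lfloor(m-1)/4\rfloor\ge128$. We use the following result of [4, Section 2] and [7, Lemma 2.4], stated in our units. If $\Delta\ge2m/f_c$, then for unimodular scalars $\alpha_i$ there is a trigonometric polynomial $Q$ of degree $f_c$ with $Q(t_i)=\alpha_i$ and $|Q|\le1-cD$. It depends linearly on $(\alpha_i)$. It is a combination, with bounded coefficients, of translates to the $t_i$ of the squared Fejér kernel and its derivative, so $|Q|\le C\sum_i\omega_i$.

Write $Q=\sum_i\alpha_iQ_i$. Maximizing over the phases at each point shows that $\sum_i|Q_i|$ obeys both bounds. Thus $q=z^{f_c}\sum_iU_iQ_i$ satisfies (R3). A vector extension of this certificate appears in [6].

*Case (a).* By (b), we may assume $t_{1,2}=t_0\pm d/2$ with $\Delta_0\le d\le5$. Put
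$$a=\lfloor m(1-1/\Delta_0)/8\rfloor,\qquad l=\lfloor m/(2d)\rfloor,\qquad k=\lfloor(m-1)/2\rfloor,$$
$$E(t)=1-\prod_{i=1}^2\big(1-|K_a(t-t_i)|^2\big),\qquad Y_\pm=\tfrac12\big(z(t_1)^{-k}U_1\pm z(t_2)^{-k}U_2\big).$$
Then $0\le E\le1-cD$ and $\int E\le C$. Also $Y_+\cdot Y_-=0$ and $|Y_+|^2+|Y_-|^2=1$. For large $m$ we have $2a+l\le k$, so
$$f=z^kE\,\big[Y_++Y_-\sin(2\pi l(t-t_0)/m)\big]$$
belongs to $\mathcal P$. It satisfies $|f|\le E$ and $f(t_i)=U_i+O(1/m)$. Lemma 5 gives (R3).

*Case (c).* Put $a=\lceil m/\Delta\rceil$, $K=K_aK_{m-a+1}$ and $f=\sum_iU_iK(t-t_i)$. We have $|K(t)|\le1-c\min(1,|t|^2)$ and $|K(t)|\le C\Delta/|t|^2$. Summing the tails shows that Lemma 5 applies with $\theta=C/\Delta$. It gives $q$ with $\|q-f\|^2\le Cn/\Delta$.

Let $f_0=\Phi(\sum_iU_i\delta_{t_i})=\sum_iU_iK_m(t-t_i)\in V$. The first and last $a$ coefficients of $K-K_m$ are $O(1/m)$, and the others are $O(1/(m\Delta))$. Applying (24) to the three blocks gives $\|f-f_0\|^2\le Cn/\Delta$. It also gives $\|f_0\|^2\le2n$, which completes (R3). Moreover,
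$$\kappa n+\|q_0-f_0\|^2=\|q-f_0\|^2\le Cn/\Delta .$$
Finally, $\langle f_0,U_i\psi_{i,1}\rangle=0$, so $\beta_i=-\langle q_0-f_0,U_i\psi_{i,1}\rangle$. Therefore
$$\sum_i\beta_i^2\le C\sum_i\int\omega_i|q_0-f_0|^2\le Cn/\Delta .\qquad∎$$
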